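\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\def\RR{\mathbb R}
\def\cK{\mathcal K}
\def\one{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}

\title{Linear-Size Sparsification of Sums of Norms and of Convex Sets\\ by a Logarithmic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of seminorms, or equivalently Minkowski sums of symmetric convex sets, describe cuts in hypergraphs, subspaces of $L_1$, and constraints in robust optimization. We prove that every sum of seminorms on $\RR^n$ is approximated at all points, within a factor $1\pm\epsilon$, by a nonnegative combination of at most $\lceil 9n/\epsilon^2\rceil$ of its terms. The same bound holds for Minkowski sums of arbitrary compact convex sets, if inclusion is taken up to translation. In particular, every hypergraph on $n$ vertices has a cut sparsifier with $O(n/\epsilon^2)$ hyperedges, and every $n$-dimensional subspace of $L_1$ embeds in $\ell_1^{O(n/\epsilon^2)}$ with distortion $1+\epsilon$. The proof starts from the {\it logarithmic potential} that Elbassioni and Makino used for packing and covering semidefinite programs, and replaces the determinant by the volume of a Minkowski difference. It also leads to oracle-based algorithms for packing and covering with convex sets. The algorithms compute volumes exactly, and are not claimed to run in polynomial time.
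\end{abstract}

\section{Introduction}

\subsection{Packing and Covering with Convex Sets}

Let $\cK^n$ be the family of nonempty compact convex subsets of $\RR^n$. A set $K\in\cK^n$ is a {\it body} if it has an interior point, and is {\it symmetric} if $K=-K$. Its {\it support function} is $h_K(v):=\max_{x\in K}v^Tx$. We write $K\sqsubseteq K'$ if some translate of $K$ is contained in $K'$. This relation is transitive and is preserved by Minkowski addition and by scaling. Moreover, $\lambda K\sqsubseteq\lambda'K$ for $0\le\lambda\le\lambda'$.

Given $K_1,\ldots,K_m\in\cK^n$ and $y\in\RR^m_+$, consider the Minkowski sum
$$
F(y):=\sum_{i=1}^my_iK_i,\qquad\text{whose support function is}\qquad h_{F(y)}=\sum_{i=1}^my_ih_{K_i}.
$$
Call $y$ {\it $k$-sparse} if it has at most $k$ nonzero entries. Our main problem is to find, for $B:=K_1+\cdots+K_m$ and $\epsilon\in(0,1)$, a sparse $y\ge0$ satisfying a covering and a packing constraint at once:
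\begin{equation}\label{sparsify}\tag{\textsc{Sparsify}}
(1-\epsilon)B\ \sqsubseteq\ F(y)\ \sqsubseteq\ (1+\epsilon)B.
\end{equation}

We also study the two constraints separately, as optimization problems. For a finite nonnegative Borel measure $\mu$ on the unit sphere $S^{n-1}$, put $K\bullet\mu:=\int h_K\,d\mu$. Call $\mu$ {\it balanced} if $\int v\,d\mu(v)=0$. For such $\mu$, the relation $K\sqsubseteq K'$ implies $K\bullet\mu\le K'\bullet\mu$. Hence, for $C\in\cK^n$, weak duality holds in each of the following pairs of programs:
\begin{align}
&\min\{\one^Ty:\ C\sqsubseteq F(y),\ y\ge0\}, &&\max\{C\bullet\mu:\ K_i\bullet\mu\le1\ \ \forall i,\ \mu\text{ balanced}\};\tag{\textsc{Type-I}}\label{typeI}\\
&\max\{\one^Ty:\ F(y)\sqsubseteq C,\ y\ge0\}, &&\min\{C\bullet\mu:\ K_i\bullet\mu\ge1\ \ \forall i,\ \mu\text{ balanced}\}.\tag{\textsc{Type-II}}\label{typeII}
\end{align}
These are the two pairs of semidefinite programs (SDPs) in \cite{EM18}, with convex sets in place of positive semidefinite matrices and $\sqsubseteq$ in place of the L\"owner order. For these programs, but not for \eqref{sparsify}, we assume:
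\begin{itemize}
\item[\bf (A)] $C$ is a body, and no $K_i$ is a single point.
\item[\bf (B-I)] For \eqref{typeI}, we are given $y(0)\ge0$ with $\one^Ty(0)=1$ such that, for some $\rho>0$ and $\psi\ge1$, we have $\rho C\sqsubseteq F(y(0))$ and $K_i\sqsubseteq\psi\rho C$ for all $i$.
\end{itemize}
For \eqref{typeII} no starting point is needed, and we set $\psi:=n$. A feasible pair $(y,\mu)$ is {\it $\epsilon$-optimal} if its two objective values are within a factor $1+\epsilon$ of each other. The number $m$ may be huge, so the sets are accessed through an oracle:
\begin{description}
\item[Max$(\mu)$ (resp., Min$(\mu)$):] return an index $i$ for which $K_i\bullet\mu$ is largest (resp., smallest), together with $K_i$.
\end{description}

\subsection{Reduction to Normalized Form}\label{normal}

Translations can be ignored for symmetric sets. Indeed, if $K,K'$ are symmetric and $K+x\subseteq K'$, then also $K-x\subseteq K'$, and so $K\subseteq K'$ by convexity. The seminorms on $\RR^n$ are exactly the support functions of the symmetric sets in $\cK^n$. Thus, for seminorms $N_1,\ldots,N_m$, problem \eqref{sparsify} reads
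\begin{equation}\label{norms}
(1-\epsilon)\sum_{i}N_i(x)\ \le\ \sum_iy_iN_i(x)\ \le\ (1+\epsilon)\sum_iN_i(x)\qquad\text{for all }x\in\RR^n.
\end{equation}

In general, translating a set $K_i$ does not affect \eqref{sparsify}. We may therefore assume $0\in K_i$ for all $i$, so that $K_i\subseteq B$. If $B=\{0\}$, then $y=0$ is a solution. Otherwise we pass to the linear span of $B$, which does not increase $n$, and scale all sets by a common factor. From now on, $B$ is a body with $\vol(B)=1$. In \eqref{typeI} and \eqref{typeII} we likewise scale so that $\vol(C)=1$.

\subsection{Main Result and Related Work}

Our main result (Theorem~\ref{main}) is that
\begin{quote}
{\it for all $K_1,\ldots,K_m\in\cK^n$ and $\epsilon\in(0,1)$, problem \eqref{sparsify} has a $\lceil9n/\epsilon^2\rceil$-sparse solution. In particular, \eqref{norms} has such a solution for arbitrary seminorms on $\RR^n$.}
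\end{quote}
For $\delta\in(0,1]$, we also show that $\lceil(1+\delta)n\rceil$ terms give an approximation factor that depends only on $\delta$. The order $n/\epsilon^2$ is best possible for $n^{-1/2}<\epsilon\le\frac14$, already for the cuts of a graph \cite{ACK16}. For \eqref{typeI} and \eqref{typeII}, under the assumptions above, we find an $O(\epsilon)$-optimal pair with an $O(n/\epsilon^2)$-sparse $y$ in $O(n\log(2\psi)+n/\epsilon^2)$ oracle calls (Theorem~\ref{oracle}).

\begin{table}[ht]
\centering\small
\caption{Bounds on the support size in \eqref{sparsify}}\label{t1}
\begin{tabular}{|l|l|l|l|}
\hline
Paper&Summands&Technique&Support size\\\hline\hline
\cite{T90}&segments (subspaces of $L_1$)&random sampling&$O(\epsilon^{-2}n\log n)$\\\hline
\cite{RR26}&segments (subspaces of $L_1$)&volume estimates&$O(\epsilon^{-2}n\log\frac1\epsilon)$\\\hline
\cite{BSS14}&edges of a graph&barrier potential&$O(\epsilon^{-2}n)$\\\hline
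\cite{CKN20}&hyperedges&random sampling&$O(\epsilon^{-2}n\log n)$\\\hline
\cite{JLLS23}&symmetric sets (seminorms)&sampling and chaining&$O(\epsilon^{-2}n\log\frac n\epsilon\,\log^{2.5}n)$\\\hline
This paper&symmetric sets (seminorms);&logarithmic potential&$\lceil9n/\epsilon^2\rceil$\\
&all of $\cK^n$, up to translation&&\\\hline
\end{tabular}
\end{table}

Table~\ref{t1} lists the earlier bounds. When the $K_i$ are segments, \eqref{sparsify} is the classical problem of approximating zonoids by zonotopes \cite{S87,BLM89,T90}. The work closest to ours is that of Reis and Rothvoss \cite{RR26}, who obtained the first bound linear in $n$ for that problem. Their proof shows that the set of admissible changes to the weights has large volume. As far as we know, it is also the first to use volumes of Minkowski differences for sparsification. The problem for general seminorms is due to Jambulapati, Lee, Liu and Sidford \cite{JLLS23}, who pointed out that it covers hypergraph cuts \cite{KK15,CKN20} and symmetric submodular functions; see \cite{BCC26} for recent work on submodular sums. Theorem~\ref{main} removes every logarithmic factor in the table.

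For sums of positive semidefinite matrices, support $O(n/\epsilon^2)$ was achieved in \cite{BSS14,SHS16}. This extends to cones with a self-concordant barrier, with the barrier parameter in place of $n$; see \cite{F26} and its references. From Batson, Spielman and Srivastava \cite{BSS14} we take the idea of maintaining a lower and an upper barrier, and of choosing by averaging one summand that suits both. Their potential is the trace of an inverse, and its analysis relies on a formula for rank-one updates. We use instead the logarithmic potential of Grigoriadis, Khachiyan, Porkolab and Villavicencio \cite{GKPV01}, in the matrix form $\ln\theta+\frac\epsilon n\ln\det(H-\theta I)$ given by Elbassioni and Makino \cite{EM18}. The point is that one step with this potential needs only a {\it first-order} lower bound on the new determinant. The same bound is true for the volume of any convex body (Claim~\ref{first-order}).

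Two limitations should be noted. First, unlike the algorithms in \cite{BSS14,CKN20,JLLS23}, ours come with no polynomial bound on the running time. We count iterations and oracle calls, and treat volumes, surface area measures and one-dimensional maximizers as exactly computable. Second, our results concern sums of seminorms and not sums of their squares, so they say nothing about {\it spectral} sparsifiers of hypergraphs.

Section~\ref{alg} contains the algorithms and their analysis. Section~\ref{app} gives applications to subspaces of $L_1$, to set functions, and to robust optimization.

\section{A Logarithmic Potential Algorithm}\label{alg}

For a continuous function $f:S^{n-1}\to\RR$, its {\it Wulff shape} is the compact convex set
$$
W(f):=\{x\in\RR^n:\ v^Tx\le f(v)\text{ for all }v\in S^{n-1}\},
$$
which may be empty. The {\it Minkowski difference} is $M\ominus K:=\{x:\ x+K\subseteq M\}$. For $K\in\cK^n$, the definitions give
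\begin{equation}\label{wulff}
W(h_K)=K,\qquad W(f)+W(g)\subseteq W(f+g),\qquad W(f)\ominus K=W(f-h_K).
\end{equation}
For a body $M$, let $S_M$ be its {\it surface area measure} on $S^{n-1}$. (For a polytope, it places the area of each facet at the outer unit normal of that facet.) Define
$$
\phi_M(K):=\frac{K\bullet S_M}{\vol(M)}.
$$
This quantity plays the part of $\operatorname{Tr}(H^{-1}A)$ in the matrix case. For any compact convex $M$, we write $r(M):=\vol(M)^{1/n}$, with $r(\emptyset)=0$ and $\ln0=-\infty$.

\subsection{Algorithm for \eqref{sparsify}}

\paragraph{High-level Idea of the Algorithm.}
We build $F=F(y)$ one summand at a time, and keep it between two multiples $\ell B$ and $uB$ of the target. The room left on the two sides is recorded by the sets
$$
L(F,\ell):=W(h_F-\ell h_B),\qquad U(F,u):=W(uh_B-h_F)\qquad(\ell,u\in\RR).
$$
For $\ell,u\ge0$ these are $F\ominus\ell B$ and $uB\ominus F$. Given $a>0$ and $b\in(0,1)$, the positions $\ell$ and $u$ are the maximizers in
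\begin{equation}\label{pot}
\Phi_L(F):=\max_{\ell\in\RR}\big\{a\ell+\ln r(L(F,\ell))\big\},\qquad
\Phi_U(F):=\max_{u\in\RR}\big\{-bu+\ln r(U(F,u))\big\}.
\end{equation}
The linear terms pull the two barriers together, and the logarithms keep them away from $F$. Adding a multiple of $K_i$ to $F$ enlarges $L$ and shrinks $U$. We choose an index for which the gain is large enough compared with the loss.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1:} Logarithmic-potential algorithm for \eqref{sparsify}, with parameters $k,a,b$.
\begin{enumerate}
\item Set $y\gets0$.
\item Repeat $k$ times:
\begin{enumerate}
\item Find maximizers $\ell,u$ in \eqref{pot} for $F=F(y)$. Set $L\gets L(F,\ell)$ and $U\gets U(F,u)$.
\item Choose $i$ with $\phi_L(K_i)>0$ and $\phi_U(K_i)/b\le\phi_L(K_i)/a$.
\item Set $\tau\gets a/\phi_L(K_i)$ and $y_i\gets y_i+\tau$.
\end{enumerate}
\item Perform step 2(a) once more, and return $\hat y:=y/\ell$.
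\end{enumerate}}}

\subsection{Analysis}

\paragraph{High-level Idea of the Analysis.}
Suppose $a=b$ is small. With the barriers held fixed, an iteration multiplies $\vol(L)$ by at least $1+a$, and $\vol(U)$ by at least $1-a$ (Claim~\ref{step}). So $\Phi_L$ gains about $a/n$, while $\Phi_L+\Phi_U$ loses only about $a^2/n$. The gain cannot be absorbed by the volume terms, because $L+U\subseteq(u-\ell)B$ (Claim~\ref{end}). After about $n/a^2$ iterations, $\ell$ is therefore of order $1/a^2$, and the gap $u-\ell$ is of order $1/a$.

\subsubsection{Some Preliminaries}

We use the following classical results. Parts (a) and (b) are the basic properties of mixed volumes, (c) consists of the Brunn--Minkowski and Minkowski inequalities, and (d) is Aleksandrov's variational lemma.

\begin{fact}[{\cite[Section 5.1, Theorems 7.1.1 and 7.2.1, Lemma 7.5.3]{S14}}]\label{facts}
Let $M$ be a body and $K\in\cK^n$.
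\begin{itemize}
\item[(a)] For $t\ge0$, $\vol(M+tK)$ is a polynomial in $t$ with nonnegative coefficients, and the coefficient of $t$ is $K\bullet S_M$.
\item[(b)] If $M'\subseteq M$ is a body, then $K\bullet S_{M'}\le K\bullet S_M$.
\item[(c)] $r(M+K)\ge r(M)+r(K)$, and $\phi_M(K)\ge n\,r(K)/r(M)$.
\item[(d)] If $f,g:S^{n-1}\to\RR$ are continuous and $W(f)$ is a body, then $t\mapsto\vol(W(f+tg))$ is differentiable at $t=0$, with derivative $\int g\,dS_{W(f)}$.
\end{itemize}
\end{fact}
Part (d) is usually stated for $f>0$. The form above follows by replacing $f(v)$ with $f(v)-v^Tx_0$, where $x_0$ is an interior point of $W(f)$. By (a), the functional $\phi_M$ is nonnegative and translation invariant, so $S_M$ is balanced. Part (a) also gives $\phi_M(M)=n$ and $\phi_{\lambda M}=\phi_M/\lambda$ for $\lambda>0$. By definition, $\phi_M(F(y))=\sum_iy_i\phi_M(K_i)$.

\begin{claim}\label{cont}
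The map $f\mapsto\vol(W(f))$ is continuous in the uniform norm.
\end{claim}
\begin{proof}
If $\|f-g\|_\infty\le t$, then $W(f-t)\subseteq W(g)\subseteq W(f+t)$. As $t\downarrow0$, the compact sets $W(f+t)$ decrease to $W(f)$, and the sets $W(f-t)$ increase to the interior of $W(f)$. A convex set has the same volume as its interior.
\end{proof}

The next claim supplies the estimates needed for a single step. Its second inequality is known from the theory of inner parallel bodies (see \cite{M78}); we include a proof.

\begin{claim}\label{first-order}
For every body $M$ and every $K\in\cK^n$,
$$
\vol(M+K)\ge\big(1+\phi_M(K)\big)\vol(M),\qquad \vol(M\ominus K)\ge\big(1-\phi_M(K)\big)\vol(M).
$$
\end{claim}
\begin{proof}
The first inequality follows from Fact~\ref{facts}(a). For the second, we may assume $\phi_M(K)<1$ and, after a translation, $0\in K$. For $t\in[0,1]$, let
$$
M_t:=M\ominus tK=W(h_M-th_K)\subseteq M,\qquad p(t):=\vol(M_t).
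$$
The function $p$ is continuous by Claim~\ref{cont}. Wherever $p(t)>0$, Fact~\ref{facts}(d) and (b) give
$$
p'(t)=-K\bullet S_{M_t}\ge-K\bullet S_M=-\phi_M(K)\vol(M).
$$
So if $p>0$ on $[0,t)$, the mean value theorem yields $p(t)\ge(1-t\phi_M(K))\vol(M)>0$. It follows that $p$ has no first zero in $[0,1]$, and that this inequality holds at $t=1$.
\end{proof}

\begin{claim}\label{stationary}
For every $F\in\cK^n$, both maxima in \eqref{pot} are finite and attained. For any maximizers $\ell$ and $u$, the sets $L=L(F,\ell)$ and $U=U(F,u)$ are bodies, $0<r(U)\le u$, and
$$
\phi_L(B)=an,\qquad\phi_U(B)=bn.
$$
\end{claim}
\begin{proof}
By Claim~\ref{cont}, both objectives are continuous functions from $\RR$ to $[-\infty,\infty)$.

For $\ell<0$ we have $L(F,\ell)=F+|\ell|B$, whose volume is positive and is a polynomial in $|\ell|$. For $\ell>r(F)$, the set $L(F,\ell)=F\ominus\ell B$ is empty. So the first objective is finite somewhere and tends to $-\infty$ in both directions.

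For $u\le0$, the function $f=uh_B-h_F$ satisfies $f(v)+f(-v)\le0$, so $U(F,u)$ has volume zero. For $u>0$ we have $U(F,u)=uB\ominus F$. This set has volume at most $u^n$, and is a body when $u$ is large. So the second objective also is finite somewhere and tends to $-\infty$ in both directions.

Hence the maxima are attained, at bodies, and $0<r(U)\le u$. By Fact~\ref{facts}(d), the objectives are differentiable at the maximizers, with derivatives $a-\frac1n\phi_L(B)$ and $-b+\frac1n\phi_U(B)$. Both derivatives must vanish.
\end{proof}

\subsubsection{Progress per Iteration}

\begin{claim}\label{choice}
An index $i$ as required in step 2(b) exists.
\end{claim}
\begin{proof}
Let $J:=\{i:\phi_L(K_i)>0\}$. Since $B=\sum_iK_i$, Claim~\ref{stationary} gives
$$
\sum_{i\in J}\frac{\phi_L(K_i)}a=n=\sum_{i=1}^m\frac{\phi_U(K_i)}b\ge\sum_{i\in J}\frac{\phi_U(K_i)}b.
$$
So $J$ is nonempty, and some $i\in J$ satisfies $\phi_L(K_i)/a\ge\phi_U(K_i)/b$.
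\end{proof}

\begin{claim}\label{step}
If an iteration changes $F$ to $F'=F+\tau K_i$, then
$$
\Phi_L(F')\ge\Phi_L(F)+\frac{\ln(1+a)}n,\qquad\Phi_U(F')\ge\Phi_U(F)+\frac{\ln(1-b)}n.
$$
\end{claim}
\begin{proof}
The choice of $i$ and $\tau$ gives $\phi_L(\tau K_i)=a$ and $\phi_U(\tau K_i)\le b$. By \eqref{wulff},
$$
L(F',\ell)\supseteq L+\tau K_i,\qquad U(F',u)=U\ominus\tau K_i.
$$
By Claim~\ref{first-order}, these sets have volumes at least $(1+a)\vol(L)$ and $(1-b)\vol(U)$, respectively. Now use the old $\ell$ and $u$ as candidates in the definitions of $\Phi_L(F')$ and $\Phi_U(F')$.
\end{proof}

\subsubsection{Feasibility and Approximation Guarantee}

Let $F,\ell,u,L,U$ now denote the values in step 3. Put $\beta:=k/n$, $r_L:=r(L)$ and $r_U:=r(U)$.

\begin{claim}\label{end}
We have
\begin{align}
a\ell+1+\ln(ar_L)&\ge\beta\ln(1+a),\label{eL}\\
-bu+1+\ln(br_U)&\ge\beta\ln(1-b),\label{eU}\\
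r_L+r_U&\le u-\ell.\label{eBM}
\end{align}
Moreover, if $\ell>0$, then $\hat y\ge0$ is $k$-sparse and $B\sqsubseteq F(\hat y)\sqsubseteq\frac u\ell B$.
\end{claim}
\begin{proof}
The algorithm starts at the set $\{0\}$, where
$$
\Phi_L(\{0\})=\max_{t>0}\{-at+\ln t\}=-1-\ln a,\qquad\text{and similarly}\qquad\Phi_U(\{0\})=-1-\ln b.
$$
Applying Claim~\ref{step} to the $k$ iterations gives \eqref{eL} and \eqref{eU}.

By \eqref{wulff}, $L+U\subseteq W((u-\ell)h_B)$. The set on the right thus has an interior point, so $u>\ell$ and this set equals $(u-\ell)B$. Fact~\ref{facts}(c) now gives \eqref{eBM}.

Finally, if $\ell>0$, then $L=F\ominus\ell B$ and $U=uB\ominus F$. Both are nonempty, which means $\ell B\sqsubseteq F\sqsubseteq uB$. Each iteration changes only one entry of $y$.
\end{proof}

It remains to choose $a$ and $b$. Since $1+\ln z\le\frac z4+\ln4$ for all $z>0$, inequalities \eqref{eL} and \eqref{eU} imply
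\begin{equation}\label{lin}
\ell\ge\ell_0-\frac{r_L}4,\quad u\le u_0+\frac{r_U}4,\quad\text{where}\quad
\ell_0:=\frac{\beta\ln(1+a)-\ln4}a,\quad u_0:=\frac{\ln4-\beta\ln(1-b)}b.
\end{equation}

\begin{claim}\label{small}
Let $k>9n$, $\epsilon:=3\sqrt{n/k}$ and $a=b=\epsilon/2$. Then $\ell>0$ and $\frac u\ell\le\frac{1+\epsilon}{1-\epsilon}$.
\end{claim}
\begin{proof}
Here $\beta=9/\epsilon^2$, so
$$
u_0+\ell_0=\frac\beta a\ln\frac{1+a}{1-a}\ge2\beta=\frac{18}{\epsilon^2}.
$$
As $a^2\le\frac14$, convexity gives $-\ln(1-a^2)\le4a^2\ln\frac43$. Since $4a^2\beta=9$,
$$
u_0-\ell_0=\frac{2\ln4-\beta\ln(1-a^2)}a\le\frac2\epsilon\Big(2\ln4+9\ln\frac43\Big)\le\frac{10.8}\epsilon.
$$
By \eqref{eBM} and \eqref{lin}, $r_L+r_U\le u_0-\ell_0+\frac14(r_L+r_U)$, and hence $r_L+r_U\le14.4/\epsilon$. Using \eqref{lin} again, together with $\epsilon<1$,
$$
(1+\epsilon)\ell-(1-\epsilon)u\ \ge\ \epsilon(u_0+\ell_0)-(u_0-\ell_0)-\frac{r_L+r_U}2\ \ge\ \frac{18-10.8-7.2}\epsilon=0.
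$$
Both assertions follow, because $u>0$ by Claim~\ref{stationary}.
\end{proof}

\begin{claim}\label{large}
Let $\delta\in(0,1]$, $k=\lceil(1+\delta)n\rceil$, $a=e^{5/\delta}$ and $b=\frac12$. Then $\ell>0$ and $\frac u\ell\le8e^{5/\delta}$.
\end{claim}
\begin{proof}
Here $1+\delta\le\beta\le2$, so $u_0\le8\ln2$. From \eqref{lin} and $r_U\le u$, we get $u\le\frac{32}3\ln2<8$. Then \eqref{eBM} gives $\ln r_L\le\ln(8-\ell)\le\ln8-\ell/8$. Substituting this in \eqref{eL}, and using $\beta\ln(1+a)\ge(1+\delta)\ln a$, we obtain
$$
\Big(a-\frac18\Big)\ell\ \ge\ \delta\ln a-1-\ln8\ =\ 4-\ln8\ >\ 1.
$$
Thus $\ell>1/a$.
\end{proof}

\begin{theorem}\label{main}
Let $K_1,\ldots,K_m\in\cK^n$ and $B=\sum_iK_i$.
\begin{itemize}
\item[(i)] For every $\epsilon\in(0,1)$, there is a $\lceil9n/\epsilon^2\rceil$-sparse $y\ge0$ with
$(1-\epsilon)B\sqsubseteq\sum_iy_iK_i\sqsubseteq(1+\epsilon)B$.
\item[(ii)] For every $\delta\in(0,1]$, there is a $\lceil(1+\delta)n\rceil$-sparse $y\ge0$ with
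$B\sqsubseteq\sum_iy_iK_i\sqsubseteq8e^{5/\delta}B$.
\end{itemize}
If all $K_i$ are symmetric, then $\sqsubseteq$ can be replaced by $\subseteq$. In particular, for any seminorms $N_1,\ldots,N_m$ on $\RR^n$, the inequalities \eqref{norms} have a $\lceil9n/\epsilon^2\rceil$-sparse solution $y\ge0$.
\end{theorem}
\begin{proof}
Normalize as in Section~\ref{normal}. For (i), take $k=\lceil9n/\epsilon^2\rceil$, so that $3\sqrt{n/k}\le\epsilon$. Claims~\ref{end} and~\ref{small} give $B\sqsubseteq F(\hat y)\sqsubseteq\frac{1+\epsilon}{1-\epsilon}B$, and we set $y:=(1-\epsilon)\hat y$. Part (ii) follows from Claims~\ref{end} and~\ref{large}. The symmetric case was treated in Section~\ref{normal}.
\end{proof}

\begin{corollary}\label{cost}
For every $x\in\RR^m_+$ and $\epsilon\in(0,1)$, there is a $\lceil9(n+1)/\epsilon^2\rceil$-sparse $y\ge0$ with $\supp(y)\subseteq\supp(x)$ such that
$$
(1-\epsilon)F(x)\sqsubseteq F(y)\sqsubseteq(1+\epsilon)F(x)\qquad\text{and}\qquad|\one^Ty-\one^Tx|\le\epsilon\,\one^Tx.
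$$
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main}(i) to the sets $x_i(K_i\times[-1,1])\subseteq\RR^{n+1}$, for $i\in\supp(x)$, and multiply the $i$th weight by $x_i$. Then project the two inclusions onto $\RR^n$ and onto the last coordinate.
\end{proof}

\begin{remark}\label{integral}
The identity $B=\sum_iK_i$ was used only in Claim~\ref{choice}. Suppose instead that a norm $N$ on $\RR^n$ is given as $N(x)=\int N_\omega(x)\,d\pi(\omega)$, where $\pi$ is $\sigma$-finite, each $N_\omega$ is a seminorm, and $\omega\mapsto N_\omega(x)$ is measurable for each $x$. By Tonelli's theorem, the proof of Claim~\ref{choice} goes through with integrals in place of sums. So Theorem~\ref{main} holds for such $N$ as well.
\end{remark}

\begin{remark}
Translations cannot be dropped in general, even if every $K_i$ contains the origin. Let $n$ be even, and take the $n^2/4$ segments joining $0$ to $e_p-e_q$, for $p\le n/2<q$. At the indicator vector of $\{p\}\cup\{q'>n/2:q'\ne q\}$, only the segment indexed by $(p,q)$ has a nonzero support function. Hence $(1-\epsilon)B\subseteq F(y)$ forces all weights to be positive.
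\end{remark}

\subsection{Algorithm for \eqref{typeI} and \eqref{typeII}}

Corollary~\ref{cost} shows that both programs have sparse near-optimal solutions. To find them with the oracle, we follow the scaling scheme of \cite{GKPV01,EM18}. We treat the two types together by setting $s:=1$ for \eqref{typeI} and $s:=-1$ for \eqref{typeII}. For $\eta\in(0,\frac14]$, define
\begin{equation}\label{pot2}
M(y,\theta):=W\big(s(h_{F(y)}-\theta h_C)\big),\qquad\Phi_\eta(y):=\max_{\theta>0}\big\{s\ln\theta+\eta\ln r(M(y,\theta))\big\}.
\end{equation}
Thus $M(y,\theta)$ is $F(y)\ominus\theta C$ if $s=1$, and $\theta C\ominus F(y)$ if $s=-1$. Let $\one_i$ be the $i$th unit vector in $\RR^m$. For \eqref{typeII}, the starting point is $y(0):=\one_j$, where $j$ is returned by Min$(S_C)$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2:} Logarithmic-potential algorithm for \eqref{typeI} and \eqref{typeII}.
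\begin{enumerate}
\item Set $y\gets y(0)$ and $\eta\gets\frac14$.
\item Find a maximizer $\theta$ in \eqref{pot2}. Set $M\gets M(y,\theta)$ and $\mu\gets\frac{\eta\theta}{n\vol(M)}S_M$.
\item Get $i$ from Max$(\mu)$ if $s=1$, and from Min$(\mu)$ if $s=-1$. Set $g\gets K_i\bullet\mu$.
\item If $sg>s(1+s\eta)^2\theta$, set $\tau\gets\frac{\eta^2\theta}{ng}$ and $y\gets\frac{y+\tau\one_i}{1+\tau}$, and go to step 2.
\item If $\eta>\epsilon$, set $\eta\gets\eta/2$ and go to step 2.
\item Return $\hat y:=y/\theta$ and $\hat\mu:=\mu/g$.
\end{enumerate}}}

\subsection{Analysis}

\subsubsection{Some Preliminaries}

A {\it phase} consists of the iterations with one value of $\eta$. Throughout the algorithm, $\one^Ty=1$, and $y$ dominates a positive multiple of $y(0)$. So $F(y)$ is a body if $s=1$, and is not a single point if $s=-1$.

\begin{claim}\label{prelim2}
The maximum in step 2 is attained, $M$ is a body, $C\bullet\mu=1$, and $g>0$.
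\end{claim}
\begin{proof}
If $s=1$, then $M(y,\theta)$ is a body for small $\theta$, is empty for large $\theta$, and has volume at most $\vol(F(y))$. If $s=-1$, it is empty for small $\theta$, is a body for large $\theta$, and has volume at most $\theta^n$. In both cases, the objective is finite somewhere and tends to $-\infty$ as $\theta\to0$ and as $\theta\to\infty$. By Claim~\ref{cont} it has a maximizer, at which $M$ is a body.

By Fact~\ref{facts}(d), the derivative at the maximizer is $\frac s\theta-\frac{s\eta}n\phi_M(C)$. It vanishes, so $C\bullet\mu=1$.

If $g=0$, then $M\ominus tK_i\ne\emptyset$ for all $t>0$ by Claim~\ref{first-order}. This is impossible, as $K_i$ is not a point.
\end{proof}

\subsubsection{Number of Iterations}

\begin{claim}\label{gain}
Each update in step 4 increases $\Phi_\eta(y)$ by at least $\eta^3/(5n)$.
\end{claim}
\begin{proof}
We have $\phi_M(\tau K_i)=\frac{\tau ng}{\eta\theta}=\eta$. By \eqref{wulff} and Claim~\ref{first-order}, the set $M(y+\tau\one_i,\theta)$ has volume at least $(1+s\eta)\vol(M)$. Also, $M(\lambda y,\lambda\theta)=\lambda M(y,\theta)$ for $\lambda>0$, and so $\Phi_\eta(\lambda y)=\Phi_\eta(y)+(s+\eta)\ln\lambda$. The increase is therefore at least
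$$
G:=\frac\eta n\ln(1+s\eta)-(s+\eta)\ln(1+\tau).
$$
Put $\tau_0:=\frac{\eta^2}{n(1+s\eta)^2}$, and note that $\ln(1+s\eta)-\frac{s\eta}{1+s\eta}=\int_0^\eta\frac{t\,dt}{(1+st)^2}$.

If $s=1$, the test in step 4 gives $\tau\le\tau_0$. Then $\ln(1+\tau)\le\tau_0$, and
$$
G\ge\frac\eta n\Big(\ln(1+\eta)-\frac\eta{1+\eta}\Big)\ge\frac{\eta^3}{2n(1+\eta)^2}\ge\frac{\eta^3}{5n}.
$$
If $s=-1$, the test gives $\tau\ge\tau_0$. Then $\ln(1+\tau)\ge\tau_0-\tau_0^2/2$, and
$$
G\ge\frac\eta n\Big(\ln(1-\eta)+\frac\eta{1-\eta}\Big)-\frac{\eta^4}{2n^2(1-\eta)^3}\ge\frac{\eta^3}{2n}\Big(1-\frac{16}{27}\Big)\ge\frac{\eta^3}{5n}.
$$
Both chains use $\eta\le\frac14$.
\end{proof}

\begin{claim}\label{gap0}
During the first phase, $\Phi_{\eta}(y)$ increases by at most $\frac54\ln(2\psi)$.
\end{claim}
\begin{proof}
Let $s=1$. By (B-I), the set $M(y(0),\frac\rho2)$ contains a translate of $\frac\rho2C$, so $\Phi_\eta(y(0))\ge(1+\eta)\ln\frac\rho2$. For any iterate, $M+\theta C\subseteq F(y)\sqsubseteq\psi\rho C$. Hence $\theta$ and $r(M)$ are at most $\psi\rho$, and $\Phi_\eta(y)\le(1+\eta)\ln(\psi\rho)$.

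Let $s=-1$, and put $\rho:=\phi_C(K_j)=\min_i\phi_C(K_i)$. This is positive by the argument in Claim~\ref{prelim2}. Since $\phi_{2\rho C}(K_j)=\frac12$, Claim~\ref{first-order} gives $r(2\rho C\ominus K_j)\ge\rho$. So $\Phi_\eta(y(0))\ge-\ln2-(1-\eta)\ln\rho$. For any iterate, $M+F(y)\subseteq\theta C$. Hence $r(M)\le\theta$ and $\rho\le\phi_C(F(y))\le\theta n$, which gives $\Phi_\eta(y)\le-(1-\eta)\ln(\rho/n)$. The increase is at most $\ln(2n)$.
\end{proof}

\begin{claim}\label{gap}
During any later phase, $\Phi_\eta(y)$ increases by at most $6\eta$.
\end{claim}
\begin{proof}
Let $y,\theta,M,\mu,g$ be the values at the end of the previous phase, whose parameter was $2\eta$. Then $sg\le s\gamma\theta$, where $\gamma:=(1+2s\eta)^2$. Let $y',\theta',M'$ belong to any iteration of the present phase, and put $q:=\theta'/\theta$. We have $h_{M'}\le s(h_{F(y')}-\theta'h_C)$, and the choice of $i$ in step 3 gives $s\,(F(y')\bullet\mu)\le sg$. By Fact~\ref{facts}(c) and Claim~\ref{prelim2},
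$$
0<\frac{r(M')}{r(M)}\le\frac{\phi_M(M')}n=\frac{M'\bullet\mu}{2\eta\theta}\le\frac{s(g-\theta')}{2\eta\theta}\le\frac{s(\gamma-q)}{2\eta}.
$$
Since $\Phi_\eta(y)\ge s\ln\theta+\eta\ln r(M)$, it follows that
$$
\Phi_\eta(y')-\Phi_\eta(y)\le s\ln q+\eta\ln\frac{s(\gamma-q)}{2\eta}.
$$
The right-hand side tends to $-\infty$ at both ends of the interval $\{q>0:s(\gamma-q)>0\}$. Its only critical point is $q=\gamma/(1+s\eta)$, where its value is $(s+\eta)\ln\frac\gamma{1+s\eta}-\eta\ln2$. This is at most $4\eta(1+\eta)$ if $s=1$, and at most $-2\ln(1-2\eta)\le\frac{4\eta}{1-2\eta}$ if $s=-1$. Both bounds are below $6\eta$, as $\eta\le\frac18$.
\end{proof}

\subsubsection{Primal Dual Feasibility and Approximate Optimality}

\begin{claim}\label{feasible}
For $\epsilon\in(0,\frac14]$, the pair $(\hat y,\hat\mu)$ is feasible and $4\epsilon$-optimal.
\end{claim}
\begin{proof}
As $M\ne\emptyset$, we have $\theta C\sqsubseteq F(y)$ if $s=1$, and $F(y)\sqsubseteq\theta C$ if $s=-1$. So $\hat y$ is feasible, with value $1/\theta$. The measure $\hat\mu$ is balanced and is feasible by the choice of $i$. Its value is $1/g$ by Claim~\ref{prelim2}. The test in step 4 failed for some $\eta\le\epsilon$. Hence $g/\theta\le(1+\epsilon)^2$ if $s=1$, and $\theta/g\le(1-\epsilon)^{-2}$ if $s=-1$. Both bounds are at most $1+4\epsilon$.
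\end{proof}

\begin{theorem}\label{oracle}
Let $\epsilon\in(0,\frac14]$. Assume (A), and for \eqref{typeI} also (B-I). Algorithm 2 returns a $4\epsilon$-optimal pair after $O(n\log(2\psi)+n/\epsilon^2)$ oracle calls. With no further calls, this pair can be turned into an $O(\epsilon)$-optimal pair in which $y$ is $\lceil9(n+1)/\epsilon^2\rceil$-sparse.
\end{theorem}
\begin{proof}
By Claims~\ref{gain}--\ref{gap}, the first phase makes $O(n\log(2\psi))$ updates, and a later phase makes at most $30n/\eta^2$. Each phase makes one more oracle call than it makes updates. The values of $\eta$ decrease geometrically and stay above $\epsilon/2$, which gives the bound on the number of calls. Claim~\ref{feasible} gives the accuracy. For the last statement, apply Corollary~\ref{cost} to $\hat y$ and divide the resulting vector by $1-s\epsilon$. The new vector is feasible, and its value is worse by a factor of at most $\frac{1+\epsilon}{1-\epsilon}$.
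\end{proof}

\section{Applications}\label{app}

Throughout this section, $\epsilon\in(0,1)$.

\subsection{Subspaces of $L_1$ and Regression}

For a real Banach space $Z$, let $\ell_1^k(Z)$ be the space $Z^k$ with the norm $\sum_j\|z_j\|_Z$. The case $Z=\RR$ of the next result is the problem studied in \cite{S87,BLM89,T90,RR26}.

\begin{theorem}\label{L1}
For every real Banach space $Z$ and $\sigma$-finite measure $\pi$, each $n$-dimensional subspace of $L_1(\pi;Z)$ embeds linearly in $\ell_1^k(Z)$ with distortion at most $\frac{1+\epsilon}{1-\epsilon}$, where $k=\lceil9n/\epsilon^2\rceil$.
\end{theorem}
\begin{proof}
Fix functions $f_1,\ldots,f_n$ representing a basis, and put $N_\omega(x):=\|\sum_jx_jf_j(\omega)\|_Z$. Theorem~\ref{main} and Remark~\ref{integral} give points $\omega_1,\ldots,\omega_k$ and weights $y_1,\ldots,y_k\ge0$ such that $\sum_ty_tN_{\omega_t}$ is within a factor $1\pm\epsilon$ of $\int N_\omega\,d\pi$. The embedding sends $f=\sum_jx_jf_j$ to $(y_tf(\omega_t))_{t\le k}$.
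\end{proof}

A similar statement holds for an objective $\sum_i\|A_ix-b_i\|_{(i)}$ on $\RR^n$, where each term may use its own norm. Apply Theorem~\ref{main} to the seminorms $(x,t)\mapsto\|A_ix-tb_i\|_{(i)}$ on $\RR^{n+1}$, and set $t=1$. Then $\lceil9(n+1)/\epsilon^2\rceil$ reweighted terms approximate the objective within $1\pm\epsilon$ at every $x$. This covers least-absolute-deviation regression, and the $1$-median problem in any $n$-dimensional normed space.

\subsection{Hypergraph Cuts and Submodular Functions}

\begin{theorem}\label{submod}
Let $f_1,\ldots,f_m$ be submodular functions on the subsets of an $n$-element set $V$, with $f_i(\emptyset)=0$, and let $f:=\sum_if_i$.
\begin{itemize}
\item[(i)] Suppose that each $f_i$ is either nondecreasing, or symmetric in the sense that $f_i(S)=f_i(V\setminus S)$ for all $S$. Then there is a $\lceil9n/\epsilon^2\rceil$-sparse $y\ge0$ such that
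$$
\Big|\sum_iy_if_i(S)-f(S)\Big|\le\epsilon f(S)\qquad\text{for all }S\subseteq V.
$$
\item[(ii)] Without this assumption, there are a $\lceil9n/\epsilon^2\rceil$-sparse $y\ge0$ and a vector $w\in\RR^V$ such that
$$
\Big|\sum_iy_if_i(S)-f(S)-\sum_{j\in S}w_j\Big|\le\epsilon\big(f(S)+f(V\setminus S)-f(V)\big)\qquad\text{for all }S\subseteq V.
$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $\chi_S$ be the indicator vector of $S$, and let
$$
K_i:=\{x\in\RR^V:\ \chi_S^Tx\le f_i(S)\text{ for all }S\subseteq V,\ \ \chi_V^Tx=f_i(V)\}
$$
be the base polytope of $f_i$. By Edmonds' theorem \cite{E70}, $K_i$ is nonempty and $h_{K_i}(\chi_S)=f_i(S)$. Consequently, $h_{K_i}(-\chi_S)=f_i(V\setminus S)-f_i(V)$.

(i) If $f_i$ is symmetric, then $K_i=-K_i$, and we put $N_i:=h_{K_i}$. Otherwise $f_i$ is nondecreasing, so $K_i\subseteq\RR^V_+$, and we put $N_i(v):=\max_{x\in K_i}\sum_jx_j|v_j|$. In both cases $N_i$ is a seminorm with $N_i(\chi_S)=f_i(S)$, and Theorem~\ref{main} applies.

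(ii) Let $B=\sum_iK_i$. Theorem~\ref{main} gives $y$ and vectors $p,q$ such that
$$
(1-\epsilon)h_B(v)+p^Tv\le h_{F(y)}(v)\le(1+\epsilon)h_B(v)+q^Tv\qquad\text{for all }v.
$$
Put $w:=\frac{p+q}2$ and $c:=\frac{p-q}{2\epsilon}$. The two inequalities become
$$
|h_{F(y)}(v)-h_B(v)-w^Tv|\le\epsilon\big(h_B(v)-c^Tv\big).
$$
The right-hand side is therefore nonnegative for every $v$. Using this at $-v$, we get $-c^Tv\le h_B(-v)$. So the error is at most $\epsilon(h_B(v)+h_B(-v))$, and we take $v=\chi_S$.
\end{proof}

A hyperedge $e\subseteq V$ is {\it cut} by $S$ if it meets both $S$ and $V\setminus S$. The indicator of this event is a symmetric submodular function of $S$, so part (i) has the following consequence.

\begin{corollary}
Every hypergraph on $n$ vertices, with nonnegative weights and hyperedges of any sizes, has a reweighted subhypergraph with at most $\lceil9n/\epsilon^2\rceil$ hyperedges that preserves the weight of every cut within a factor $1\pm\epsilon$.
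\end{corollary}

\subsection{Robust Packing and Covering}

The constraint $\sum_ix_iP_i\subseteq P$ says that $\sum_ix_ia_i\in P$ for every choice of uncertain columns $a_i\in P_i$. This is the robust model of Soyster \cite{S73}. The constraint $Q\subseteq\sum_ix_iQ_i$ is a two-stage requirement: once the capacities $x_i$ are installed, every demand in $Q$ must be a sum of outputs taken from the sets $x_iQ_i$. Neither constraint allows translations, and in two common settings none are needed. A set $K\subseteq\RR^n_+$ is {\it down-closed} if $0\le z'\le z\in K$ implies $z'\in K$.

\begin{theorem}
Let $P_1,\ldots,P_m\in\cK^{n_1}$ and $Q_1,\ldots,Q_m\in\cK^{n_2}$ be all symmetric, or all down-closed. Suppose that $x\ge0$ satisfies $\sum_ix_iP_i\subseteq P$ and $Q\subseteq\sum_ix_iQ_i$. Then there is a $\lceil9(n_1+n_2+1)/\epsilon^2\rceil$-sparse $y\ge0$ with
$$
\sum_iy_iP_i\subseteq(1+\epsilon)P,\qquad(1-\epsilon)Q\subseteq\sum_iy_iQ_i,\qquad|\one^Ty-\one^Tx|\le\epsilon\,\one^Tx.
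$$
\end{theorem}
\begin{proof}
Put $K_i:=P_i\times Q_i$. It suffices to obtain Corollary~\ref{cost} with $\subseteq$ in place of $\sqsubseteq$, and to project onto the two factors. For symmetric sets, this follows from Section~\ref{normal}.

For down-closed sets, $v\mapsto h_{K_i}(|v|)$ is a seminorm, where $|v|$ is taken coordinatewise. Apply Corollary~\ref{cost} to the corresponding symmetric sets. This gives
$$
(1-\epsilon)h_{F(x)}(v)\le h_{F(y)}(v)\le(1+\epsilon)h_{F(x)}(v)\qquad\text{for all }v\ge0.
$$
Since $h_{K_i}(v)=h_{K_i}(\max\{v,0\})$ for a down-closed $K_i$, these inequalities hold for all $v$.
\end{proof}

\end{document}
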